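# The Price of Efficiency in Significant Pattern Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant pattern mining asks for the patterns associated with a target label, with a guarantee on the Family-Wise Error Rate (FWER). The Bonferroni correction is fast but ignores the dependencies among patterns. Permutation testing exploits them, but searches the whole pattern language on every permuted dataset. Much work has tried to combine the speed of the first method with the power of the second.

We prove that, under planted clique hypotheses, no method can do so. This holds even when the pattern to be tested is given, so that nothing has to be discovered. For every polynomial-time test that controls the FWER, we exhibit datasets of size $M$ whose permutation threshold is $O(\ln\ln M)$, yet the test misses a pattern of standardized score $\Omega(\sqrt{\ln M/\ln\ln M})$. This score matches the Bonferroni threshold up to a factor $O(\ln\ln M)$. The bound assumes that planted clique is hard in moderately sparse graphs; at edge density $1/2$ we obtain the score $\Omega((\ln M)^{1/4})$. Conversely, we give a polynomial-time test, using no resampling, whose thresholds are within a polylogarithmic factor of the permutation threshold for any fixed class balance. Its thresholds must depend on the pattern: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficiently computable single threshold loses a factor $m^{1/2-o(1)}$ on some datasets with $m$ transactions.

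## 1 Introduction

*Significant pattern mining* is the task of finding the patterns, such as itemsets or subgroups, whose occurrence in a transaction is associated with a binary target. The number of candidates is exponential in the length of the patterns, so many of them look associated by chance. The usual remedy is to bound the *Family-Wise Error Rate*, the probability that the output contains a false discovery.

Two families of methods provide this guarantee. The first corrects for the *number* of hypotheses, as in the Bonferroni correction and its refinements [22, 24]. The second estimates the null distribution of the largest score by permuting the labels, following Westfall and Young (WY) [25]; see [14, 19]. Patterns overlap heavily, so the second family can be far more powerful, and it is asymptotically optimal under suitable dependence conditions [16]. However, it solves a mining problem for every permutation.

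Pellegrina and Vandin [20] reduced this cost with their algorithm FSR, which mines about ten resampled datasets in place of thousands. Each of these runs may still take time exponential in the length of the patterns. This leaves the basic question open: *is the search necessary, or can an efficient method have the power of permutation testing?*

The hardness of finding the best pattern [8, 17] does not settle the question. Patterns are often proposed by a heuristic or by an expert, and one only needs to decide whether they are significant. Nor is it enough to show that the WY threshold is hard to compute, because a test may use a different threshold for each pattern, or none at all. We show that this freedom reduces the loss from polynomial to polylogarithmic, and that it cannot remove the loss.

### 1.1 Contributions

Our contributions are three-fold.

First, we prove a lower bound for *all* efficient tests (Theorem 1). The tests may be randomized, may use the labels in any way, and may be conditional or unconditional. Each of them misses a given pattern that permutation testing detects from a much smaller sample. Under the sparse planted clique hypothesis, the ratio of sample sizes is $\ln M$ up to powers of $\ln\ln M$. For patterns of this length the Bonferroni correction loses no more, so it is essentially optimal among efficient tests in the worst case. The obstacle is the *other* hypotheses: an efficient test cannot tell whether the given pattern is one of a kind or one of many.

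Second, we present GCT, a test that assigns a threshold to a pattern $\mathcal P$ in time $O(m|\mathcal P|^2)$. It controls the FWER, and its thresholds are within a polylogarithmic factor of the permutation threshold (Theorems 2 and 3). For long patterns, the Bonferroni correction has no such guarantee.

Third, we show that methods based on a single threshold cannot achieve this (Theorem 4).

Our lower bounds rest on complexity assumptions. Some assumption is necessary, since Monte Carlo permutation testing runs in polynomial time if $\mathrm P=\mathrm{NP}$.

## 2 Related Works

The closest works are the methods discussed above [14, 19, 20, 22], all of which take exponential time in the worst case. Webb [24] introduced efficiently computable thresholds that depend on the length of the pattern. Suprema of Gaussian and Bernoulli processes are characterized up to constants (see [13] for a recent proof). Gaussian chaining bounds can be optimized in time polynomial in the number of hypotheses [3], but here that number is exponential.

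Berthet and Rigollet [2] used planted clique to separate efficient tests from optimal ones; see [4] for many later reductions. In those problems the location of the signal is hidden, while in ours it is given. Hardt and Ullman [10] showed that preventing false discoveries is hard when queries are chosen adaptively. Our hypotheses are fixed in advance.

We borrow several ideas. Our items are tuples of vertices, as in the graph products of [15], and our transactions are locally consistent views, as in [7]. The contrast between one solution and many resembles lossy functions [18]. The mixture bound of Lemma 4 is the standard second moment method [1]. GCT is a form of chaining [6], and its analysis uses a random selection argument from unique coverage [9].

## 3 Preliminaries

A *dataset* $\mathcal D=\{(s_1,\ell_1),\dots,(s_m,\ell_m)\}$ consists of $m$ transactions, where $s_i\subseteq[d]$ is a set of *items* and $\ell_i\in\{0,1\}$ is the target. Its *size* is $M=md$, and $\mu$ is the average of its labels.

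A *pattern* $\mathcal P$ is a set of items, with *cover* $C_{\mathcal P}=\{i:\mathcal P\subseteq s_i\}$ and *frequency* $\mathsf f_{\mathcal P}=|C_{\mathcal P}|/m$. The language $\mathcal L_z$ contains all patterns with at most $z$ items, including the empty one. Subgroups fit this description by taking the conditions on the features as items.

Throughout, $\delta\in(0,1/2]$ is the FWER level. It is a fixed constant in Sections 4 and 6.

### 3.1 Significant Patterns

For $S\subseteq[m]$ let $X(S)=\sum_{i\in S}(\ell_i-\mu)$. The *score* of $\mathcal P$ is
$$Z_{\mathcal P}=X(C_{\mathcal P})/\sqrt{|C_{\mathcal P}|},$$
and it is $0$ if the cover is empty. This is $\sqrt m$ times the $\frac12$-quality of subgroup discovery. Like a $p$-value, and unlike the $1$-quality used by FSR, it is standardized for the frequency of the pattern.

The *permutation threshold* $\tau_z$ is the smallest $t$ such that
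$$\Pr\Big(\max_{\mathcal P\in\mathcal L_z}Z_{\mathcal P}>t\Big)\le\delta$$
when the labels are permuted uniformly at random. The WY procedure reports the patterns with $Z_{\mathcal P}>\tau_z$. Note that $0\le\tau_z\le\tau_d$.

We use Hoeffding's inequality [12] in the following form.

**Lemma 1.** *Suppose the labels are uniformly permuted, or are independent. For every fixed $S\subseteq[m]$ and $x>0$,*
$$\Pr\Big(X(S)-\mathbb EX(S)>\sqrt{|S|x/2}\Big)\le e^{-x}.$$

For permuted labels, $\mathbb EX(S)=0$ and this is the bound for sampling without replacement. For independent labels, $X(S)=\sum_i(\mathbf 1[i\in S]-|S|/m)\ell_i$, and the squared coefficients sum to at most $|S|$.

A union bound gives the *Bonferroni threshold*:
$$\tau_z\le\sqrt{\big(z\ln(d+1)+\ln(1/\delta)\big)/2}.\tag{1}$$

*Task Definition.* A *test* is an algorithm that receives $\mathcal D$, $z$, a pattern $\mathcal P\in\mathcal L_z$ and a random string, and decides whether to report $\mathcal P$. Let $O\subseteq\mathcal L_z$ be the set of patterns it reports for a given dataset and random string.

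The test is *valid* if $\Pr(O\ne\emptyset)\le\delta$ whenever the transactions are i.i.d. and the labels are fair coins independent of the items. Every procedure that controls the FWER, conditionally or unconditionally, is valid. The *running time* of a test is the time it needs to decide on one pattern.

### 3.2 Planted Clique Hypotheses

Take $\lceil n^\beta\rceil$ disjoint *parts* of $n$ vertices each. In the *null model*, every pair of vertices is an edge independently with probability $p=p(n)$. In the *planted model*, we also choose one uniform vertex from each part and join all the chosen vertices.

Let $\kappa=\ln n/\ln(1/p)$. With high probability the null model has no cliques larger than $O(\kappa)$. Hence exhaustive search separates the two models in time $n^{O(\kappa)}$. The following hypothesis says that this is essentially optimal.

**Hypothesis PC($p$).** *For some constant $\beta\in(0,1/2)$, the acceptance probabilities of any randomized algorithm with running time $n^{o(\kappa)}$ differ by $o(1)$ between the two models.*

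PC($1/2$) is a partite, vanishing-advantage form of the Strongish Planted Clique Hypothesis [15]. Partite forms are studied in [4, 11].

We also use $p=n^{-1/K}$ for slowly growing $K$. This *sparse* hypothesis is less studied, and we do not derive it from the dense one. Lower bounds for bounded-depth circuits are known for a closely related problem [21].

## 4 Efficient Tests Cannot Match Permutation Testing

We now state our main result. It covers every polynomial-time test. For large $a$, it also covers running times close to the $M^{O(z)}$ of exhaustive mining.

**Theorem 1.** *Fix an integer $a\ge2$ and let $K=\lceil\ln\ln n\rceil^a$. Assume one of the following:*

- *PC($n^{-1/K}$), and set $\Gamma=\ln M/\ln\ln M$;*
- *PC($1/2$), and set $\Gamma=\sqrt{\ln M}$.*

*Let $T$ be a valid test with running time $M^{O(1)+o(z^{1-1/a})}$. Then there is a sequence of distributions $\gamma$, sample sizes $m$ and patterns $\mathcal P$, with $M\to\infty$, such that $\mathcal P$ has $z=\Theta((\ln\ln M)^a)$ items and the following hold on $m$ i.i.d. transactions from $\gamma$.*

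1. *$\tau_d=O(\sqrt z)$ with probability $1-o(1)$.*
2. *$Z_{\mathcal P}=\Omega(\sqrt\Gamma)$ with probability $1-o(1)$.*
3. *$T$ reports $\mathcal P$ with probability at most $\delta+o(1)$.*

*Moreover, the WY procedure reports $\mathcal P$ with probability $1-o(1)$ for any sample size $m'\le m$ with $m'\Gamma/(mz)\to\infty$.*

For $a=2$ in the sparse case, the permutation threshold is $O(\ln\ln M)$. By (1), the Bonferroni threshold is $O(\sqrt{z\Gamma})$, since $\ln d=O(\Gamma)$ in our construction. Thus $T$ misses a pattern whose score is within a factor $O(\ln\ln M)$ of the Bonferroni threshold.

The proof builds a dataset from many independent blocks of a graph. We plant a clique in one block, and this gives the pattern $\mathcal P$. If no other block has a planted clique, there are few effectively different hypotheses, and the permutation threshold is small. If every block has one, $\mathcal P$ is one of many symmetric hypotheses, and no valid test can report it reliably. An efficient test cannot tell these cases apart.

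### 4.1 The Construction

Throughout this section $n$ is sufficiently large. Set
$$\lambda=\lceil\ln\ln n\rceil,\qquad r=3\lambda,\qquad \Delta=8K,\qquad z=3\Delta+1,\qquad b=\lceil\kappa/K\rceil .$$
In the sparse case $b=1$. In both cases,
$$p^b\le n^{-1/K},\qquad Kb=O(\kappa)=O(\ln n).\tag{2}$$

*Items.* Group the parts of the graph into $N=\lfloor n^\beta/(zb)\rfloor$ *blocks*, discarding any that are left over. Each block has $z$ *slots*, numbered $1,\dots,z$, and each slot consists of $b$ parts.

An *item* is a choice of one vertex from each part of one slot of one block. There are $d=Nzn^b$ items. The *slot of an item* means its slot number, regardless of the block.

Two items of the same block and different slots are *linked* if all $b^2$ pairs between them are edges. A *view* is a set of $r$ pairwise linked items.

*Transactions.* We form a list of *rows*, each of which is a set of items. Let $V=\binom zr$.

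- There are $V$ *core rows*, which contain every item.
- For each $j\in[z]$ there are $d^{r+1}$ *guard rows*, which contain every item whose slot is not $j$.
- For each view there is one *view row*. It contains the $r$ items of the view and every item whose slot does not occur in the view.

Let $m_0$ be the number of rows and let $m=m_0^2$. There are at most $d^r$ views, so $d^{r+1}\le m_0\le(z+2)d^{r+1}$. Consequently,
$$\ln M=\Theta(\lambda b\ln n),\qquad \ln\ln M=\Theta(\lambda),\qquad \ln N=\Omega(\Gamma).\tag{3}$$

*Labels.* Suppose block $u$ has a planted clique, with one vertex in each of its parts. These vertices form $z$ pairwise linked items, one per slot. Call this pattern $\mathcal P_u$. Its cover consists of the $V$ core rows and the $V$ rows of the views contained in $\mathcal P_u$.

Let $\eta$ be a power of two with
$$\tfrac1{32}\ln N<\eta^2Vm_0\le\tfrac18\ln N.\tag{4}$$
The distribution $\gamma_u$ draws a uniform row. Its label is $1$ with probability $1/2+\eta$ if the row comes from a view contained in $\mathcal P_u$, and with probability $1/2$ otherwise. The distribution $\gamma_0$ draws a uniform row and an independent fair label.

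### 4.2 One Planted Block

Suppose that block $u$ follows the planted model and all other blocks follow the null model. Call a vertex *ordinary* if it is not planted. Call an item *ordinary* if it contains an ordinary vertex, that is, if it is not in $\mathcal P_u$. Define
$$\rho=\frac1{z\ln(d+2)}.$$

**Lemma 2.** *With probability $1-o(1)$ over the graph, every set of items with distinct slots contains at most $\rho V$ views that are not subsets of $\mathcal P_u$.*

*Proof.* Condition on $u$ and on the planted vertices. Within a block, the pairs with an ordinary endpoint are then edges independently with probability $p$.

Consider a set $S$ of items from one block, with distinct slots. Call $S$ *dense* if it contains an ordinary item and each of its ordinary items is linked to more than $\Delta$ items of $S$. We first show that, with probability $1-o(1)$, no dense set exists.

Fix a candidate $S$ with $U\ge1$ ordinary vertices. Also fix a graph of links on $S$ that would make it dense. These links require at least $\Delta b$ edges at each ordinary vertex, hence at least $U\Delta b/2$ distinct random edges. By (2), they are all present with probability at most
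$$p^{U\Delta b/2}\le n^{-4U}.$$

The set $S$ is determined by its block, its slots and its ordinary vertices, because its remaining vertices are planted. The number of candidates, including the graph of links, is therefore at most
$$N\,2^{z+z^2}(zbn)^U\le n^{3U}.$$
So a dense set exists with probability at most $\sum_{U\ge1}n^{-U}=o(1)$.

Assume that none exists, and take any set of items with distinct slots. As long as it contains an ordinary item, it contains one with at most $\Delta$ links inside the set. Remove that item, which destroys at most $\binom\Delta{r-1}$ views. After at most $z$ removals, only items of $\mathcal P_u$ remain. Finally,
$$\frac{z\binom{\Delta}{r-1}}{V}=r\,\frac{\binom{\Delta}{r-1}}{\binom{z-1}{r-1}}\le r\,3^{1-r}\le\frac{9\lambda}{\ln^3n}\le\rho,$$
where the last step uses $z\ln(d+2)=O(Kb\ln n)=O(\ln^2n)$. ∎

We use this property to show that every cover is close to one of a small number of sets.

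**Lemma 3.** *Fix a graph with the property of Lemma 2, and draw $m'$ transactions from $\gamma_u$, where $m_0^{3/2}\le m'\le m$. With probability $1-o(1)$, $\tau_d=O(\sqrt z)$. If also $(m'/m)\ln N\to\infty$, then with probability $1-o(1)$,*
$$Z_{\mathcal P_u}\ge\tfrac19\sqrt{(m'/m)\ln N}.$$

*Proof.* Let $\mathcal Q$ be any pattern, of any length. The rows that contain $\mathcal Q$ are determined by the following information for each slot: whether $\mathcal Q$ has no item there, exactly one item (and which one), or several. Hence there are at most $(d+2)^z$ cases.

We split these rows into a *skeleton* and a *remainder*.

*Case 1: $\mathcal Q$ misses some slot.* The skeleton consists of the core rows and the guard rows of the missed slots. It has at least $d^{r+1}$ rows. The remainder consists of at most $d^r$ view rows, and $1/d\le\rho$.

*Case 2: $\mathcal Q$ meets every slot.* No guard row contains $\mathcal Q$. Let $S$ be the set of items of $\mathcal Q$ that are alone in their slot. A view row contains $\mathcal Q$ exactly when the view is a subset of $S$. The skeleton consists of the $V$ core rows and the rows of the views contained in $S\cap\mathcal P_u$. By Lemma 2, the remainder has at most $\rho V$ rows.

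In each case the skeleton is determined by a subset of $[z]$, so there are at most $2^{z+1}$ skeletons. The remainder always has at most $\rho$ times as many rows as the skeleton.

Let $w=m'/m_0\ge\sqrt{m_0}$. By the Chernoff bound, with probability $1-o(1)$ every row is sampled between $w/2$ and $2w$ times. In the sample, each remainder is then at most $4\rho$ times as large as its skeleton.

Now permute the labels. Apply Lemma 1 with a union bound over skeletons and another over remainders. With probability at least $1-\delta$, all $\mathcal Q$ satisfy
$$Z_{\mathcal Q}\le\sqrt{\tfrac12\ln\frac{2^{z+2}}\delta}+\sqrt{2\rho\ln\frac{2(d+2)^z}\delta}=O(\sqrt z).$$
This proves the first claim.

For the second, let $C$ be the cover of $\mathcal P_u$ in the sample. Then $|C|/(2wV)\to1$ in probability. The sum $\sum_{i\in C}(\ell_i-1/2)$ has mean $\eta wV$ and variance at most $wV/2$. Also,
$$\mu-\tfrac12=\eta V/m_0+O_P\big(1/\sqrt{m'}\big).$$
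Since $V/m_0\le1/d$, (4) gives $\sqrt{|C|}\,(\mu-1/2)=o_P(1)$. Therefore
$$Z_{\mathcal P_u}=(1+o_P(1))\,\eta\sqrt{wV/2}+O_P(1).$$
By (4) and $m=m_0^2$, we have $\eta^2wV/2>(m'/m)\ln N/64$, and the claim follows. ∎

### 4.3 Many Planted Blocks

When every block is planted, validity alone limits the power of a test, whatever its running time.

**Lemma 4.** *Fix a graph with a planted clique in every block. Choose $u\in[N]$ uniformly and draw $m$ transactions from $\gamma_u$. Any valid test reports $\mathcal P_u$ with probability at most $\delta+N^{-1/4}$.*

*Proof.* Let $L_u$ be the likelihood ratio of $m$ draws from $\gamma_u$ with respect to $m$ draws from $\gamma_0$. For a single draw, the ratio is $1+2\eta(2\ell-1)$ on the $V$ view rows of $\mathcal P_u$, and $1$ elsewhere.

These sets of rows are disjoint for different blocks. Hence, under $\gamma_0$, we have $\mathbb E L_uL_{u'}=1$ for $u\ne u'$. By (4),
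$$\mathbb EL_u^2=(1+4\eta^2V/m_0)^m\le e^{4\eta^2Vm_0}\le\sqrt N.$$

Thus $\frac1N\sum_uL_u$ has mean $1$ and variance at most $N^{-1/2}$. The law of the sample is therefore within total variation distance $N^{-1/4}$ of its law under $\gamma_0$.

Under $\gamma_0$, validity gives $\Pr(O\neq\emptyset)\le\delta$. Reporting $\mathcal P_u$ implies $O\ne\emptyset$, and the latter event depends only on the sample and the random string. ∎

We now combine the two cases.

*Proof of Theorem 1.* Consider the following algorithm, whose input is a graph from one of the models of Section 3.2.

1. Choose $u\in[N]$ uniformly.
2. Replace the edges inside block $u$ by a fresh sample from the planted model, keeping its planted clique. This determines $\mathcal P_u$.
3. Build the rows and draw $m$ transactions from $\gamma_u$.
4. Accept if $T$, run with language $\mathcal L_z$, reports $\mathcal P_u$.

The first three steps take time $M^{O(1)}$. Since $z^{1-1/a}=\Theta(K/\lambda)\to\infty$, (2) and (3) bound the total time by
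$$M^{o(K/\lambda)}=n^{o(Kb)}=n^{o(\kappa)}.$$

Suppose the input follows the planted model. After step 2 the blocks, together with their cliques, are i.i.d. and independent of $u$. The rows depend only on edges inside blocks. Conditioning on the blocks and their cliques, Lemma 4 shows that the algorithm accepts with probability at most $\delta+N^{-1/4}$.

By the hypothesis, the algorithm also accepts with probability at most $\delta+o(1)$ under the null model. In that case, step 2 produces the situation of Section 4.2, and the property of Lemma 2 holds with probability $1-o(1)$.

Hence some outcome of steps 1 and 2 has that property and has conditional acceptance probability at most $\delta+o(1)$. Fix this outcome, and take $\gamma=\gamma_u$ and $\mathcal P=\mathcal P_u$. This gives claim 3. Lemma 3 with $m'=m$, together with (3), gives claims 1 and 2.

Finally, suppose $m'\Gamma/(mz)\to\infty$. Then $m'\ge m_0^{3/2}$ for large $n$. With probability $1-o(1)$, Lemma 3 gives $\tau_d=O(\sqrt z)$ and $Z_{\mathcal P}/\sqrt z\to\infty$. So the WY procedure reports $\mathcal P$. ∎

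*Fisher's exact test.* On the same samples, the WY procedure also reports $\mathcal P$ when patterns are ranked by one-sided Fisher $p$-values.

Indeed, a nonempty pattern $\mathcal Q$ covers all core rows and misses the guard rows of some slot. With probability $1-o(1)$, therefore, every such $X(C_{\mathcal Q})$ has permutation variance $\Omega(|C_{\mathcal Q}|/z)\ge n^{\Omega(1)}$. Hypergeometric variables are sums of independent Bernoulli variables [23]. By the Berry–Esseen theorem, a score $O(\sqrt z)$ then has $p$-value at least $e^{-O(z^2)}$.

The corrected significance level is thus at least $e^{-O(z^2)}$. By Lemma 1, the $p$-value of $\mathcal P$ is at most $e^{-\Omega(\Gamma)}$, which is smaller.

## 5 GCT Algorithm

We now show that an efficient test never needs to lose more than a polylogarithmic factor. The *Greedy Chain Test* (Algorithm 1) orders the items of a pattern by the number of transactions they remove. Later items remove few transactions, so they contribute little to the threshold. Patterns whose cover is $\emptyset$ or $[m]$ are never reported.

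> **Algorithm 1: GCT**
>
> **Input:** dataset $\mathcal D$; pattern $\mathcal P$ with $\emptyset\ne C_{\mathcal P}\ne[m]$; level $\delta$.
>
> 1. Set $C_0=[m]$ and $k=0$.
> 2. While $C_k\ne C_{\mathcal P}$: choose the item $e\in\mathcal P$ absent from the most transactions of $C_k$, breaking ties by index. Set $C_{k+1}=\{i\in C_k:e\in s_i\}$ and increase $k$.
> 3. Set $H=\lceil\log_2k\rceil$. For $0\le h\le H$, set $B_h=C_{\min(2^h,k)}$ and $x_h=2^h\ln(2d)+\ln(2/\delta)$.
> 4. Set
> $$\varepsilon_{\mathcal P}=\frac1{\sqrt{2|C_{\mathcal P}|}}\ \min_{0\le h\le H}\Big(\sqrt{|B_h|\,x_h}+\sum_{h<t\le H}\sqrt{|B_{t-1}\setminus B_t|\,x_t}\Big).$$
> 5. Report $\mathcal P$ if $Z_{\mathcal P}>\varepsilon_{\mathcal P}$.

The running time is $O(m|\mathcal P|^2)$, and $\varepsilon_{\mathcal P}$ does not depend on the labels. Taking $h=H$ shows that it is at most a constant times the Bonferroni threshold.

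**Theorem 2.** *Fix $s_1,\dots,s_m$. Suppose the labels are uniformly permuted, or are independent with arbitrary means. With probability at least $1-\delta$, GCT reports no pattern with $\mathbb EZ_{\mathcal P}\le0$.*

*Proof.* For each $h\ge0$ and each sequence of $2^h$ items, consider its cover. For $h\ge1$, consider also the transactions covered by the first half of the sequence but not by the whole sequence. There are at most $2d^{2^h}$ such sets.

Apply Lemma 1 to each of them with $x=x_h$. The total failure probability is at most $\delta\sum_{h\ge0}2^{-2^h}<\delta$.

Pad the greedy sequence of any pattern by repeating its last item. Then its sets $B_h$ and $B_{h-1}\setminus B_h$ are among those considered at level $h$. Moreover,
$$X(C_{\mathcal P})=X(B_h)-\sum_{h<t\le H}X(B_{t-1}\setminus B_t).$$
We use the upper tail for the covers and the lower tail for the differences; the latter is Lemma 1 for the complemented labels. This gives $Z_{\mathcal P}-\mathbb EZ_{\mathcal P}\le\varepsilon_{\mathcal P}$ for all $\mathcal P$ simultaneously. ∎

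*Power analysis.* The next result compares GCT with permutation testing on the same dataset. Let $v=\mu(1-\mu)$.

**Theorem 3.** *There is an absolute constant $c$ such that, for every dataset with $v>0$, every $z$, and every $\mathcal P\in\mathcal L_z$ with $0<\mathsf f_{\mathcal P}<1$,*
$$\varepsilon_{\mathcal P}\le\frac{c\,(\tau_z+1)}v\,\sqrt{\ln\frac{4d}\delta}\,\Big(\sqrt{\ln(e/\mathsf f_{\mathcal P})}+\ln|\mathcal P|\Big).$$

To prove Theorem 3 we need two lower bounds on $\tau_z$. The first says that items which remove separate sets of transactions can be chosen separately to fit random labels.

**Lemma 5.** *Let $\mathcal Q_0$ be a pattern with nonempty cover $C$, and let $e_1,\dots,e_t$ be items with $|\mathcal Q_0|+t\le z$. For each $l$, let $Y_l\subseteq C$ be a set of transactions that lack $e_l$ and contain all the other $e_{l'}$. Then*
$$\sum_l\sqrt{|Y_l|}\le\sqrt{8|C|}\;\frac{\tau_z+3}{v}.$$

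*Proof.* Draw i.i.d. Bernoulli labels $\xi_i$ with mean $\mu$, and let $S_l=\sum_{i\in Y_l}(\xi_i-\mu)$. We have $\mathbb ES_l^2=v|Y_l|$ and $\mathbb ES_l^4\le2v|Y_l|^2$. For nonempty $Y_l$, Hölder's inequality gives
$$\mathbb E(S_l)_+=\tfrac12\mathbb E|S_l|\ge\frac{(\mathbb ES_l^2)^{3/2}}{2(\mathbb ES_l^4)^{1/2}}\ge v\sqrt{|Y_l|/8}.$$

Let $\mathcal Q=\mathcal Q_0\cup\{e_l:S_l<0\}$ and $W=\sum_{i\in C_{\mathcal Q}}(\xi_i-\mu)$. The sets $Y_l$ are disjoint, and together they contribute $\sum_l(S_l)_+$ to $W$. Given the labels on these sets, the rest of $W$ is a sum of independent centered terms. Hence
$$A:=\mathbb EW\ge v\sum_l\sqrt{|Y_l|/8},\qquad \operatorname{Var}W\le|C|/4.$$

We now pass to permuted labels. Flip a uniformly random set of surplus ones, or surplus zeros, of $\xi$ so that exactly $\mu m$ ones remain. The resulting labels are uniformly permuted. By symmetry, each position is flipped with probability at most $1/(2\sqrt m)$. So the expected number of flips in $C$ is at most $\sqrt{|C|}/2$.

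Keep the same pattern $\mathcal Q$. With the new labels, $\mathbb E|X(C_{\mathcal Q})-A|\le\sqrt{|C|}$. By Markov's inequality, $X(C_{\mathcal Q})\ge A-3\sqrt{|C|}$ with probability at least $2/3>\delta$.

Since $\mathcal Q\in\mathcal L_z$, $C_{\mathcal Q}\subseteq C$ and $\tau_z\ge0$, it follows that $\tau_z\ge A/\sqrt{|C|}-3$. ∎

The second bound says that the greedy chain must converge quickly when $\tau_z$ is small. Let
$$\Lambda=110(\tau_z+3)/v.$$

**Lemma 6.** *For $\mathcal P\in\mathcal L_z$ and $0\le i<j\le k$, the chain of Algorithm 1 satisfies*
$$|C_j\setminus C_{\mathcal P}|\le\frac{\Lambda^2|C_i|}{j-i}.$$

*Proof.* Let $g_l=|C_{l-1}\setminus C_l|$. The greedy rule makes this sequence nonincreasing.

Consider a run of $t$ consecutive steps that starts from a cover $C\subseteq C_i$ and whose gains $g_l$ all lie in $[g,2g)$. By the greedy rule, each of its $t$ items is absent from fewer than $2g$ transactions of $C$. At least $tg$ transactions of $C$ lack one of these items, and at most $2tg/5$ lack five or more. So at least $tg/2$ lack between one and four.

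Keep each of the $t$ items independently with probability $1/4$. Each of those $tg/2$ transactions lacks exactly one kept item with probability at least $1/4$. Some choice of kept items therefore has sets $Y_l$, as in Lemma 5, with
$$\sum_l|Y_l|\ge tg/8,\qquad |Y_l|\le2g.$$
Thus $\sum_l\sqrt{|Y_l|}\ge t\sqrt g/(8\sqrt2)$, and Lemma 5 gives
$$t\le\frac{32(\tau_z+3)}v\sqrt{|C_i|/g}.$$

Now fix $l>i$. Split the steps $i+1,\dots,l$ into such runs, with $g=g_l,2g_l,4g_l,\dots$. Summing the geometric series gives $l-i\le\Lambda\sqrt{|C_i|/g_l}$, that is,
$$g_l\le\Lambda^2|C_i|/(l-i)^2.$$
Summing over $l>j$ proves the lemma. ∎

*Proof of Theorem 3.* Set $C_j=C_{\mathcal P}$ for $j>k$, and let $j_0$ be the first index with $|C_{j_0}|\le2|C_{\mathcal P}|$.

If $|C_i|>2|C_{\mathcal P}|$ and $j=i+\lceil4\Lambda^2\rceil$, Lemma 6 gives
$$|C_j|\le|C_{\mathcal P}|+|C_i|/4\le\tfrac34|C_i|.$$
Hence $j_0=O(\Lambda^2\ln(e/\mathsf f_{\mathcal P}))$.

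In line 4, take the smallest $h\le H$ with $2^h\ge2j_0$, or $h=H$ if there is none. Then $|B_h|\le2|C_{\mathcal P}|$ and $2^h\le\max(1,4j_0)$. Also, $x_t\le2^t\ln(4d/\delta)$ for every $t$. So the first term of $\varepsilon_{\mathcal P}$ is at most
$$\sqrt{x_h}=O\Big(\Lambda\sqrt{\ln(e/\mathsf f_{\mathcal P})\ln(4d/\delta)}\Big).$$

For $h<t\le H$ we have $2^{t-1}-j_0\ge2^{t-2}$. Lemma 6 with $i=j_0$ gives
$$|B_{t-1}\setminus B_t|\le8\Lambda^2|C_{\mathcal P}|/2^t.$$
Each remaining term of $\varepsilon_{\mathcal P}$ is therefore at most $2\Lambda\sqrt{\ln(4d/\delta)}$. There are at most $\lceil\log_2|\mathcal P|\rceil$ such terms. ∎

## 6 A Single Threshold Is Not Enough

The WY procedure and its accelerations compute one threshold for the whole language. A fixed threshold controls the FWER under permutations exactly when it is at least the permutation threshold. The value $\sqrt m$ always works, since no score exceeds it. The following result shows that, in the worst case, no efficient algorithm does much better than this trivial choice.

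**Theorem 4.** *Fix $\alpha\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm outputs, on every dataset with $\mu=1/2$ and with probability at least $2/3$, a number $\varepsilon$ such that*
$$\tau_d\le\varepsilon\le m^{1/2-\alpha}(\tau_d+1).$$

We use a result of Chalermsook, Laekhanukit and Nanongkai [5], in its gap form. Let $\nu$ be the size of the largest induced matching in a bipartite graph with $m$ vertices on each side. For every constant $\theta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes $\nu\ge m^{1-\theta}$ from $\nu\le m^\theta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof of Theorem 4.* Take $\theta=\alpha/2$, and add isolated vertices if needed to make $m$ even. The two sides of the graph are the transactions and the $d=m$ items. A transaction lacks an item exactly when they are adjacent. Give label $1$ to half of the transactions.

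Every cover is the cover of an inclusion-minimal pattern. For each item of such a pattern, some transaction lacks that item and contains the others. These pairs form an induced matching, so the pattern has at most $\nu$ items. Thus $\tau_d=\tau_\nu$, and (1) gives
$$\tau_d=O\big(1+\sqrt{\nu\ln m}\big).$$

Conversely, apply Lemma 5 to a largest induced matching, with $\mathcal Q_0=\emptyset$ and singleton sets $Y_l$. This gives
$$\tau_d\ge\frac{\nu}{8\sqrt{2m}}-3.$$

If $\nu\ge m^{1-\theta}$, then $\varepsilon=\Omega(m^{1/2-\alpha/2})$. If $\nu\le m^\theta$, then $\varepsilon=O(m^{1/2-3\alpha/4}\sqrt{\ln m})$. For large $m$, the value of $\varepsilon$ distinguishes the two cases. ∎

Theorems 3 and 4 are consistent: each $\varepsilon_{\mathcal P}$ is easy to compute, but their maximum over all patterns is not.

## 7 Conclusions

We studied how much power is lost when significance must be decided in polynomial time. Under planted clique hypotheses, every efficient test loses an unbounded factor against permutation testing, even when the pattern is given. Under the sparse hypothesis, the Bonferroni correction is optimal for short patterns in the worst case, up to doubly logarithmic factors. For patterns of any length and any fixed class balance, pattern-dependent thresholds keep the loss polylogarithmic, while a single threshold loses a polynomial factor.

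Several questions remain open. For long patterns, our upper and lower bounds do not match. We do not know whether the tight lower bound follows from the dense hypothesis alone. Our hard patterns are rare, so Theorem 1 does not cover frequent patterns or the unstandardized $1$-quality. Finally, our lower bounds concern worst-case data, and we have not evaluated GCT on real datasets.
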